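# Non-Convex Global Optimization by Optimal Stabilization: Sharp Rates from Smoothness Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal trajectories for the running cost $\frac12|\dot y|^2+f(y)-\min f$ approach the global minimum of $f$ when no convexity, growth or Łojasiewicz-type condition holds. Let $n\ge2$, and let $f$ range over the unit ball of the Hölder space $C^s(\mathbb R^n)$, with its near-minimizers and the initial point in the unit cube. For a discount $\lambda\in[0,1]$, the worst-case optimality gap of the best point visited by time $T$ has exact order $\lambda+T^{-1}$ if $s<2n-2$, $\lambda+T^{-1}(\log T)^{-n}$ if $s=2n-2$, and $\lambda+T^{-2s/(s+2n-2)}$ if $s>2n-2$. The exponent thus tends to Nesterov's value $2$ as the smoothness grows. For $s\ge2$ and small discount, gradient descent on the value function has the same complexity as the flow. The main tool is a quantitative Sard inequality that is sharp at the critical regularity. It also gives the exact worst-case order of the number of steps that ordinary gradient descent can take in the cube before finding a nearly stationary point of a $C^s$ function, $s\ge2$.

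*MSC:* 90C26, 49L12, 58K05, 90C60. *Keywords:* global optimization, optimal control, Hamilton–Jacobi–Bellman equation, rate of convergence, Sard's theorem.

## 1. Introduction

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be a bounded continuous function that attains its minimum. We study the problem
$$\underline f:=\min_{z\in\mathbb R^n}f(z).$$
Write $\tilde f=f-\underline f$, and let $\mathfrak M$ be the set of global minimizers. Convergence rates for descent dynamics usually rest on the shape of $f$, through convexity, a growth condition or a gradient inequality. For a non-convex objective these are hard to check, whereas its smoothness is often known. We ask what smoothness alone can guarantee.

### The optimal stabilization approach

Following Bardi and Kouhkouh [2] and Huang, Kalise and Kouhkouh [9, 10], consider for $\lambda\ge0$ the problem
$$u_\lambda(x)=\inf_{y(0)=x}\int_0^\infty\Big(\tfrac12|\dot y(t)|^2+\tilde f(y(t))\Big)e^{-\lambda t}\,dt\tag{1.1}$$
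over locally absolutely continuous paths. If $\lambda>0$, replacing $\tilde f$ by $f$ leaves the optimal trajectories unchanged, so $\underline f$ need not be known. The value function solves the Hamilton–Jacobi–Bellman (HJB) equation
$$\lambda u_\lambda+\tfrac12|Du_\lambda|^2=\tilde f.\tag{1.2}$$
Optimal trajectories descend $u_\lambda$ rather than $f$, which lets them leave local minima of $f$.

In [10], exponential convergence is derived from a Polyak–Łojasiewicz inequality for $u_\lambda$, or from two-sided quadratic growth of $f$ near $\mathfrak M$. Its authors ask how far these assumptions can be relaxed, and how the dynamics relate to accelerated methods. Without such assumptions, the available estimate is the occupation bound of [9, Section 3]: the discounted time spent in $\{\tilde f>\varepsilon\}$ is $O(1/\varepsilon)$.

### Main results: acceleration without convexity

Let $f$ range over the unit ball of $C^s(\mathbb R^n)$, where an integer $s$ means $C^{s-1,1}$. Suppose that the initial point and the set $\{\tilde f\le\gamma\}$ lie in the unit cube, for a fixed small $\gamma>0$. For $0<\varepsilon\le1$ and $T\ge3$, define:

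| Regularity | $\Theta_s(\varepsilon)$ | $\mathcal R_s(T)$ |
|---|---|---|
| $0<s<2n-2$ | $\varepsilon^{-1}$ | $T^{-1}$ |
| $s=2n-2$ | $\varepsilon^{-1}(\log(e/\varepsilon))^{-n}$ | $T^{-1}(\log T)^{-n}$ |
| $s>2n-2$ | $\varepsilon^{-\frac12-\frac{n-1}{s}}$ | $T^{-\frac{2s}{s+2n-2}}$ |

Up to constants depending on $n,s,\gamma$, we prove the following.

1. **Time to accuracy** (Theorems 4.1 and 4.2). If $\lambda\le\varepsilon/(4\sqrt n)$, every optimal trajectory spends a total time at most $\Theta_s(\varepsilon)$ in $\{\tilde f>\varepsilon\}$. For each small $\varepsilon$, some objective requires this much time before the level $\varepsilon$ is first reached.

2. **Objective convergence** (Corollary 4.4). For $0\le\lambda\le1$,
$$\sup_{f,\,y}\ \min_{0\le t\le T}\tilde f(y(t))\ \asymp\ \lambda+\mathcal R_s(T).$$

3. **Iteration complexity** (Theorems 4.1 and 4.2). If $s\ge2$, both assertions in (1) hold for gradient descent on $u_\lambda$ with unit step, with iterations in place of time.

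For example, take $\lambda=0$ and objectives with Lipschitz gradient. The exact rate is $1/(T\log^2T)$ in the plane and $1/T$ in every higher dimension.

These statements concern the best point visited rather than the last one. The objectives in the lower bounds depend on the accuracy, and the cost of computing $u_\lambda$ is not counted.

### Contributions

- **Exact rates.** The upper and lower bounds match for all $n\ge2$ and $s>0$. In particular, the order $1/\varepsilon$ can be improved precisely when $s\ge2n-2$.
- **An endpoint Sard inequality.** For $g\in C^{n-1,1}$, the values taken in a cube at points where $|\nabla g|\le\delta$ form a set of measure $O((\log1/\delta)^{-n})$. This order is optimal.
- **Nesterov's bound for non-convex polynomials.** For small discount, a trajectory that stays in a ball of radius $R$ on which $f$ is a polynomial reaches accuracy $\varepsilon$ in time $O(R/\sqrt\varepsilon)$. The constant depends only on the degree and the dimension.
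- **Ordinary gradient descent.** The same three regimes, now separated at $s=n$, govern the search for stationary points in a cube.

### Related work

Convergence of the undiscounted dynamics was established in [2]. Stochastic control formulations are developed in [11, 15]. For convex $f$, the rate $T^{-2}$ is that of Nesterov's method [13] and its continuous limit [18]. In that case, (1.1) with $\lambda=0$ is a classical second-order evolution problem with known decay estimates [14].

The number $2n-2$ is known in weak KAM theory. Sorrentino [16] and Fathi, Figalli and Rifford [8] proved a Sard property for subsolutions on $\mathfrak M$ when the potential is $2n-2$ times continuously differentiable. Mather [12] gave counterexamples of lower regularity, in the spirit of Whitney's example [19]. These results concern the exact minimum set, whereas rates require estimates at positive levels. Our lower bound is a finite-scale construction of the Whitney–Mather type.

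Above the threshold, our upper bound uses Yomdin's method of Taylor approximation and semialgebraic geometry [20, 21]. At the threshold, that argument gives no decay. For ordinary critical values, the qualitative endpoint theorem is due to Bates [3]. To our knowledge, the sharp logarithmic estimate is new.

Finally, gradient descent finds a point with $|\nabla g|\le\delta$ in $O(\delta^{-2})$ steps. The standard examples of sharpness use iterates that escape to infinity [7], or a dimension that grows as $\delta\to0$ [6]. Theorem 5.2 fixes both the domain and the dimension. It concerns gradient descent only; other algorithms can be faster in low dimension [5].

### Organization

**Section 2** reduces rates to the measure of near-critical values of $u_\lambda$. **Section 3** estimates this measure. **Section 4** proves the upper and lower bounds. **Section 5** gives the consequences for classical methods, and **Section 6** concludes. **Appendices A–C** contain the quoted tools and two postponed proofs.

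## 2. From optimal trajectories to near-critical values

Let $\mathcal Q=[0,1]^n$, and let $|E|$ denote Lebesgue measure. We write $A\asymp B$ if $cB\le A\le CB$. Unless stated otherwise, the positive constants $c,C$ depend only on $n$ and on the exponents $s,\sigma$.

For $s=q+\beta$, with $q\ge0$ an integer and $0<\beta\le1$, put
$$\|\Phi\|_{C^s}=\max\Big\{\max_{j\le q}\sup_x\|D^j\Phi(x)\|,\ \sup_{x\ne x'}\frac{\|D^q\Phi(x)-D^q\Phi(x')\|}{|x-x'|^\beta}\Big\},$$
using operator norms. If $\|\Phi\|_{C^s}\le1$ and $T_x$ is the Taylor polynomial of order $q$ at $x$, then
$$|\Phi(x')-T_x(x')|\le|x'-x|^s.\tag{2.1}$$

We use the following assumptions.

**(A1)** $f$ is bounded and continuous, and $\mathfrak M\ne\emptyset$.

**(A2)** $\{\tilde f\le\gamma\}\subset\mathcal Q$, where $0<\gamma\le1$.

**(S)** $\|f\|_{C^s}\le1$.

Let $\mathcal F_{s,\gamma}$ be the class of objectives satisfying all three. The unit cube and unit norm are normalizations: the substitution $y(t)=x_0+R\hat y(t/\kappa)$ replaces $f$ by $\kappa^2R^{-2}f(x_0+R\,\cdot)$ and $\lambda$ by $\kappa\lambda$.

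### 2.1. Preliminaries

Let $D^*u_\lambda(x)$ be the set of limits of $Du_\lambda(x_i)$ along differentiability points $x_i\to x$. When $\nabla f$ is $L$-Lipschitz, gradient descent on the value function is the scheme
$$x_{k+1}=x_k-\frac{p_k}{\sqrt L},\qquad p_k\in D^*u_\lambda(x_k),\qquad x_0=x.\tag{2.2}$$
Under (S) with $s\ge2$, we take $L=1$.

**Proposition 2.1.** *Let (A1) hold and $\lambda\ge0$.*

*(i) The function $u_\lambda$ is Lipschitz and non-negative, and vanishes exactly on $\mathfrak M$. It satisfies $\lambda u_\lambda\le\tilde f$ everywhere, and (1.2) wherever it is differentiable.*

*(ii) Optimal trajectories exist, and each satisfies, for a.a. $t$,*
$$-\frac{d}{dt}u_\lambda(y)=\tfrac12|\dot y|^2+\tilde f(y)-\lambda u_\lambda(y).$$

*(iii) If $\nabla f$ is $L$-Lipschitz, the scheme (2.2) satisfies*
$$u_\lambda(x_k)-u_\lambda(x_{k+1})\ge\frac{|p_k|^2}{2\sqrt L}=\frac{\tilde f(x_k)-\lambda u_\lambda(x_k)}{\sqrt L},$$
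*and $\tilde f\le4\tilde f(x_k)$ on the segment $[x_k,x_{k+1}]$.*

The proof is given in Appendix B. In particular,
$$|Du_\lambda|\le(2\tilde f)^{1/2}\quad\text{a.e.}\tag{2.3}$$

We often use the following consequence of mollification. If $v$ is locally Lipschitz and $|Dv|\le w$ a.e., with $w$ continuous, then the increment of $v$ along any rectifiable curve is at most the integral of $w$ over that curve.

### 2.2. Occupation times

A trajectory passes through each value of $u_\lambda$ only once, at a rate bounded below in terms of $\tilde f$. This gives the following estimates.

**Lemma 2.2.** *Let (A1) hold, and let $\varepsilon>0$ satisfy $\varepsilon\ge2\lambda u_\lambda(x)$. For a closed convex set $\Omega$, put $S(\varepsilon)=|u_\lambda(\Omega\cap\{\tilde f\le\varepsilon\})|$. Every optimal trajectory from $x$ that stays in $\Omega$ satisfies*
$$|\{t:\varepsilon<\tilde f(y(t))\le2\varepsilon\}|\le\frac{2S(2\varepsilon)}{\varepsilon},\qquad|\{t:\tilde f(y(t))>\varepsilon\}|\le\frac{2u_\lambda(x)}{\varepsilon}.$$
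*If $\nabla f$ is $L$-Lipschitz and the iterates (2.2) stay in $\Omega$, then*
$$\#\{k:\varepsilon<\tilde f(x_k)\le2\varepsilon\}\le\frac{2\sqrt L\,S(8\varepsilon)}{\varepsilon},\qquad\#\{k:\tilde f(x_k)>\varepsilon\}\le\frac{2\sqrt L\,u_\lambda(x)}{\varepsilon}.$$

*Proof.* The function $U(t)=u_\lambda(y(t))$ is locally absolutely continuous and non-increasing. Hence $\int_I|\dot U|=|U(I)|$ for every measurable set $I$. At almost every time with $\tilde f(y(t))>\varepsilon$, we have $|\dot U|\ge\varepsilon-\lambda u_\lambda(x)\ge\varepsilon/2$. The images under $U$ of the two sets of times lie in $u_\lambda(\Omega\cap\{\tilde f\le2\varepsilon\})$ and in $[0,u_\lambda(x)]$, respectively. This proves the first two estimates.

For the scheme, the intervals $[u_\lambda(x_{k+1}),u_\lambda(x_k)]$ lie in $[0,u_\lambda(x)]$ and have disjoint interiors. If $\tilde f(x_k)>\varepsilon$, the $k$-th interval has length at least $\varepsilon/(2\sqrt L)$. If also $\tilde f(x_k)\le2\varepsilon$, it lies in $u_\lambda(\Omega\cap\{\tilde f\le8\varepsilon\})$, by Proposition 2.1(iii) and the intermediate value theorem. ∎

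## 3. A quantitative Sard inequality for subsolutions

For $\sigma>0$ and $0<h\le1$, define
$$\omega_\sigma(h)=\begin{cases}1,&\sigma<n-1,\\(\log(e/h))^{-n},&\sigma=n-1,\\h^{\sigma+1-n},&\sigma>n-1.\end{cases}$$

**Theorem 3.1.** *Let $s,\sigma>0$. Let $\Phi:\mathbb R^n\to\mathbb R^{n'}$ satisfy $\|\Phi\|_{C^s}\le1$, and let $v$ be locally Lipschitz with $|Dv|\le|\Phi|^{\sigma/s}$ a.e. Then*
$$\big|v\big(\{x\in\mathcal Q:|\Phi(x)|\le h^s\}\big)\big|\le C\,\omega_\sigma(h),\qquad0<h\le1.$$

Only the bound on $|Dv|$ has to be regular. This matters because value functions are in general not differentiable, even for smooth objectives.

Taking $v=g$, $\Phi=\nabla g$ and $s=\sigma=n-1$ gives a quantitative form of the scalar case of Bates' theorem.

**Corollary 3.2.** *If $\|g\|_{C^{n-1,1}}\le1$ and $0<\delta\le1$, then*
$$\big|g\big(\{x\in\mathcal Q:|\nabla g(x)|\le\delta\}\big)\big|\le C(\log(e/\delta))^{-n}.$$

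Remark 5.3 shows that this order is attained.

### 3.1. The critical estimate

**Proposition 3.3.** *Let $F\subset\mathbb R^n$ be compact and non-empty, and let $0<\delta\le1$. If $v$ is locally Lipschitz and*
$$|Dv|\le\big(\delta+\operatorname{dist}(\cdot,F)\big)^{n-1}\quad\text{a.e.},$$
*then $|v(F\cap\mathcal Q)|\le C(\log(e/\delta))^{-n}$.*

The idea is that $v$ can vary only across the gaps of $F$. In a nearly extremal configuration with $|v(F\cap\mathcal Q)|=m$, the gaps at each scale occupy a volume of order at least $m^{1/n}$. About $\log(1/\delta)$ scales must share a bounded volume.

*Proof.* For an integer $N\ge0$, let $M(N)$ be the supremum of $|v(F\cap\mathcal Q)|$ over all pairs $(F,v)$ satisfying the hypothesis with $\delta=2^{-N}$. The function $M$ is non-increasing. It is bounded, because $|Dv|\le(1+\sqrt n)^{n-1}$ on $\mathcal Q$ whenever $F$ meets $\mathcal Q$. We claim that
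$$M(2N)\le\max\{2^{-n}M(N),\,CN^{-n}\},\qquad N\ge1.\tag{3.1}$$
This bounds $N^nM(N)$ along the powers of $2$, and the proposition follows by monotonicity.

To prove (3.1), take a pair $(F,v)$ with $\delta=2^{-2N}$ and
$$m:=|v(F\cap\mathcal Q)|>2^{-n}M(N).$$
We must show that $m\le CN^{-n}$. Put $a=2^{-N}$, $\rho=\delta+\operatorname{dist}(\cdot,F)$ and $C_1=1+\sqrt n$.

*Step 1. (A bounded density that spreads out the values of $v$.)* Let $Q=x_Q+a\mathcal Q$ be any cube of side $a$. The set $(F-x_Q)/a$ and the function $a^{-n}v(x_Q+a\,\cdot)$ satisfy the hypothesis with parameter $2^{-N}$. Therefore
$$|v(F\cap Q)|\le a^nM(N)\le2^na^nm.\tag{3.2}$$

Choose $t$ uniformly at random in $v(F\cap\mathcal Q)$. Let $X_0$ be the lexicographically smallest point of $F\cap\mathcal Q\cap v^{-1}(t)$, which is a Borel function of $t$. Let $X=X_0+aY$, with $Y$ independent and uniform in $\mathcal Q$. By (3.2), the density of $X$ satisfies
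$$\phi(x)=a^{-n}\,\mathbb P(X_0\in x-a\mathcal Q)\le2^n.$$
It vanishes outside $[0,2]^n\cap\{\rho\le C_1a\}$.

Since $\rho\le C_1a$ on the segment $[X_0,X]$, we have $|v(X)-v(X_0)|\le(C_1a)^n$. Hence, for all $t'\in\mathbb R$ and $\zeta>0$,
$$\mathbb P\big(|v(X)-t'|\le\zeta\big)\le\frac{2\big(\zeta+(C_1a)^n\big)}{m}.\tag{3.3}$$

*Step 2. (The function $v$ oscillates at every scale.)* Define $\theta\asymp m^{1/n}$ by
$$2(1+C_1^n)\,\theta^n=2^{-n-1}m.$$
If $\theta<2^{-N/2}$, then $m\le C2^{-nN/2}\le CN^{-n}$ and we are done. Otherwise $a\le\theta r$ for every scale $r=2^{-j}$ with $0\le j\le N/2$.

Fix such an $r$, divide $[0,2]^n$ into $(2/r)^n$ cubes $Q$ of side $r$, and consider the measure on pairs
$$d\pi_r=r^{-n}\sum_Q\mathbf 1_Q(x)\mathbf 1_Q(x')\,\phi(x)\phi(x')\,dx\,dx'.$$
By Cauchy–Schwarz, its mass is $r^{-n}\sum_Q(\int_Q\phi)^2\ge2^{-n}$. By (3.3), the pairs with $|v(x)-v(x')|\le(\theta r)^n$ have mass at most $2(1+C_1^n)\theta^n/m=2^{-n-1}$. Thus
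$$\pi_r\big(\{|v(x)-v(x')|>(\theta r)^n\}\big)\ge2^{-n-1}.\tag{3.4}$$

*Step 3. (Oscillation requires volume.)* Set
$$G_r=\Big(\frac{\rho}{\theta r}\Big)^{n-1}\mathbf 1_{\{\rho\le(C_1+1)\theta r\}}.$$
Take a pair in the set (3.4) that lies in one cube $Q$ and has $\phi(x)>0$. The integral of $G_r$ over the segment $[x,x']$ is at least $\theta r$, as two cases show.

- If $\rho\le(C_1+1)\theta r$ on the whole segment, this follows from $|Dv|\le\rho^{n-1}$.
- Otherwise the $1$-Lipschitz function $\rho$ rises along the segment from $\rho(x)\le C_1\theta r$ to above $(C_1+1)\theta r$. Then $G_r\ge1$ on a portion of length at least $\theta r$.

Since $|x-x'|\le\sqrt n\,r$, we obtain
$$\int_0^1G_r\big((1-t)x+tx'\big)\,dt\ge\theta/\sqrt n.$$

On the other hand, for each $t\in[0,1]$,
$$\int_Q\int_QG_r\big((1-t)x+tx'\big)\,dx\,dx'\le2^nr^n\int_QG_r.$$
To see this, change variables in $x'$ if $t\ge\frac12$, and in $x$ otherwise. Integrating against $\pi_r$, and using (3.4) and $\phi\le2^n$, we find
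$$\frac{2^{-n-1}\theta}{\sqrt n}\le8^n\int_{[0,2]^n}G_r.\tag{3.5}$$

*Step 4. (Summation over scales.)* Since $n\ge2$, the non-zero terms of $\sum_rG_r(x)$ form a geometric sequence, with sum at most $2(C_1+1)^{n-1}$. There are at least $N/2$ scales. Summing (3.5) over them gives $N\theta\le C$, that is, $m\le CN^{-n}$. ∎

### 3.2. Proof of Theorem 3.1

Write $E=\{x\in\mathcal Q:|\Phi(x)|\le h^s\}$ and $s=q+\beta$.

*Step 1. (One ball, following Yomdin.)* Let $B$ be a closed ball with center $x$ and radius $h$. By (2.1), the set $A=B\cap\{|T_x|^2\le4h^{2s}\}$ contains $E\cap B$, and $|\Phi|\le3h^s$ on $A$.

By Theorem A.1, $A$ has at most $C$ components, and any two points of a component are joined within it by a curve of length at most $Ch$. The oscillation of $v$ on each component is therefore at most $Ch^{1+\sigma}$. Hence
$$|v(E\cap B)|\le Ch^{1+\sigma}.\tag{3.6}$$

Covering $\mathcal Q$ by $Ch^{-n}$ such balls proves the case $\sigma>n-1$. The case $\sigma<n-1$ follows from $|Dv|\le1$. From now on, $\sigma=n-1$.

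*Step 2. (Flat points.)* Put $r_0=h^{1/3}$, $r_1=h^{2/3}$ and
$$F=\{x\in E:\|D^j\Phi(x)\|\le r_0^{s-j}\ \text{ for }1\le j\le q\}.$$
If $F\ne\emptyset$, then (2.1) gives $|\Phi|\le C(r_0+\operatorname{dist}(\cdot,F))^s$. Proposition 3.3, applied to a constant multiple of $v$, yields
$$|v(F)|\le C(\log(e/h))^{-n}.$$
If $q=0$, then $F=E$ and the proof is complete.

*Step 3. (The remaining points.)* Let $q\ge1$ and $x\in E\setminus F$. Set
$$P(\xi)=r_1^{-s}T_x(x+r_1\xi),\qquad\Lambda=\max_{|\xi|\le2}|P(\xi)|.$$
For some $1\le j\le q$ we have $\|D^jP(0)\|>(r_0/r_1)^{s-j}\ge h^{-\beta/3}$. By equivalence of norms on polynomials of degree at most $q$, it follows that $\Lambda\ge ch^{-\beta/3}$. For the same reason, $P$ is $C\Lambda$-Lipschitz on $\{|\xi|\le2\}$.

By (2.1), $|P|\le2$ on the set $\{|\xi|\le1:x+r_1\xi\in E\}$. On its $h^{1/3}$-neighborhood $Z$, we thus have
$$|P|\le2+C\Lambda h^{1/3}\le C\Lambda h^{\beta/3}.$$
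Choose a unit vector $e$ with $\max_{|\xi|\le2}|e\cdot P|=\Lambda$. Theorem A.2, applied to $e\cdot P$, gives $|Z|\le Ch^{\beta/(3q)}$.

Since $h/r_1=h^{1/3}$, comparison of volumes shows that an $h$-separated subset of $E\cap B(x,r_1)$ has at most $Ch^{\beta/(3q)}(r_1/h)^n$ points. The set $E\setminus F$ is covered by $Cr_1^{-n}$ balls $B(x,r_1)$ with centers in $E\setminus F$. It is therefore covered by $Ch^{\beta/(3q)-n}$ balls of radius $h$. Now (3.6) gives
$$|v(E\setminus F)|\le Ch^{\beta/(3q)}\le C(\log(e/h))^{-n}.$$
Together with Step 2, this proves the theorem. ∎

## 4. Objective convergence with sharp rates

The definitions give
$$\Theta_s(\varepsilon)\asymp\varepsilon^{-1}\omega_{s/2}(\varepsilon^{1/s}),\qquad\Theta_s(\mathcal R_s(T))\asymp T,\qquad c\le\Theta_s(\varepsilon)\le\varepsilon^{-1},$$
and
$$\Theta_s(A\varepsilon)\le CA^{-1/2}\Theta_s(\varepsilon)\qquad\text{for }1\le A\le1/\varepsilon.\tag{4.1}$$

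### 4.1. Upper bounds

**Theorem 4.1.** *Let $s>0$, $f\in\mathcal F_{s,\gamma}$, $x\in\mathcal Q$, $0<\varepsilon\le1$ and $0\le\lambda\le\varepsilon/(4\sqrt n)$. Every optimal trajectory from $x$ satisfies*
$$|\{t\ge0:\tilde f(y(t))>\varepsilon\}|\le C\,\Theta_s(\varepsilon),$$
*where $C=C(n,s,\gamma)$. If $s\ge2$, the same bound holds for the number of iterates of (2.2) with $\tilde f(x_k)>\varepsilon$.*

*Proof.* Since $\tilde f\le2$ and $\mathfrak M\subset\mathcal Q$, inequality (2.3) gives $u_\lambda(x)\le2\sqrt n$. So Lemma 2.2 applies, with $\Omega=\mathbb R^n$, at every level not below $\varepsilon$.

Use Theorem 3.1 with $\Phi=\tilde f/2$, $v=u_\lambda/2$ and $\sigma=s/2$. By (A2), it yields
$$S(\varepsilon')\le C\varepsilon'\Theta_s(\varepsilon')\qquad\text{for }0<\varepsilon'\le\gamma.$$

Let $J\ge0$ be the least integer with $2^{J+3}\varepsilon>\gamma$. Apply the estimates of Lemma 2.2 that involve $S$ at the levels $2^j\varepsilon$, $0\le j<J$. Apply the other estimates at the level $2^J\varepsilon>\gamma/8$. By (4.1), both the time and the number of iterates are at most
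$$C\sum_{j\ge0}2^{-j/2}\Theta_s(\varepsilon)+\frac{32\sqrt n}{\gamma}\le C(n,s,\gamma)\,\Theta_s(\varepsilon).\qquad∎$$

### 4.2. Matching lower bounds

**Theorem 4.2.** *Let $s>0$. There are $c,\gamma_0,\varepsilon_0>0$, depending only on $n$ and $s$, with the following property. For every $0<\varepsilon\le\varepsilon_0$ there exist $x\in\mathcal Q$ and $f\in\mathcal F_{s,\gamma_0}\cap C^\infty$, with a unique and non-degenerate global minimizer, such that for all $0\le\lambda\le\varepsilon/(4\sqrt n)$, every optimal trajectory from $x$ satisfies*
$$\tilde f(y(t))>\varepsilon\qquad\text{for }0\le t<c\,\Theta_s(\varepsilon).$$
*If $s\ge2$, the iterates of (2.2) likewise satisfy $\tilde f(x_k)>\varepsilon$ for $0\le k<c\,\Theta_s(\varepsilon)$.*

These objectives have local two-sided quadratic growth, as assumed in [10]. The theorem shows how long the initial phase before exponential convergence can last, however small the discount.

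We build a long valley leading to the minimizer. Optimal trajectories can cross walls, and smoothness forces thin walls to be low. The valley must therefore keep parts that are far apart along it well separated in space. The next lemma, proved in Appendix C, provides such a curve in all three regimes.

**Lemma 4.3.** *Let $\sigma>0$. There are numbers $h_N\downarrow0$, with $h_{N+1}\asymp h_N$, and simple polygonal arcs $\Gamma_N\subset[\frac13,\frac23]^n$ with the following properties. Write $h=h_N$, and let $\ell$ be the length of $\Gamma=\Gamma_N$.*

*(i) The edges are parallel to the axes and have length at least $h$. Non-adjacent edges are at distance at least $h$.*

*(ii) We have $h^\sigma\ell\asymp\omega_\sigma(h)$, and $\ell/h\to\infty$ as $N\to\infty$.*

*(iii) The subarc between any $w,w'\in\Gamma$ has length at most $Ch^{-\sigma}(h+|w-w'|)^{1+\sigma}$.*

*Proof of Theorem 4.2.* Put $\sigma=s/2$. Let $\theta>0$ be a small constant, fixed in Step 3; the constants in Steps 1 and 2 do not depend on it. Take the largest $N$ with $\theta^2h_N^s\ge\varepsilon$. By decreasing $\varepsilon_0$, we can make $N$ as large as needed. Let $x$ and $z$ be the endpoints of $\Gamma=\Gamma_N$, and set
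$$d=\min\{\operatorname{dist}(\cdot,\Gamma),1\},\qquad\rho=h+d.$$

*Step 1. (The objective.)* Let $\varrho$ be the regularized distance to $\Gamma$ from Theorem A.3(i). Fix three smooth functions:

- $\zeta:[0,\infty)\to[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$;
- $\Psi:(0,\infty)\to(0,\infty)$, non-decreasing, equal to $t^s$ on $(0,1]$ and constant on $[2,\infty)$;
- $\chi:\mathbb R^n\to[0,1]$, equal to $|\xi|^2$ near $0$, positive away from $0$, and equal to $1$ for $|\xi|\ge1$.

Let $W=\zeta(\varrho/h)\Psi(\varrho)$, extended by zero on $\Gamma$. This function is smooth and vanishes near $\Gamma$. It satisfies
$$\|D^jW\|\le C_j\,d^{\,s-j}\ \text{ off }\Gamma,\qquad d^{\,s}\le C(W+h^s).$$
The first estimate gives $\|W\|_{C^s}\le C$. Indeed, to bound $D^qW(w)-D^qW(w')$, use it with $j=q+1$ if $|w-w'|\le d(w)/2$, and with $j=q$ otherwise.

Define
$$f=c_0W+2\varepsilon\,\chi\big((\cdot-z)/h\big),$$
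with the constant $c_0$ chosen so that $\|c_0W\|_{C^s}\le\frac12$. The second term has norm at most $C\varepsilon h^{-s}\le C\theta^2\le\frac12$. Outside $\mathcal Q$ we have $d\ge\frac13$, so for large $N$ the function $f$ exceeds a constant $\gamma_0>0$ there. Thus $f\in\mathcal F_{s,\gamma_0}$. Its minimum is $0$, attained only at $z$, where the Hessian is positive definite. Moreover,
$$\{f\le\varepsilon\}\subset B(z,h),\qquad\rho^\sigma\le C\big(h^\sigma+\sqrt f\big).\tag{4.2}$$

On $\Gamma$ we have $f\le2\varepsilon$. Following $\Gamma$ at speed $2\sqrt\varepsilon$ and then resting at $z$ shows that
$$u_\lambda(x)\le2\sqrt\varepsilon\,\ell.\tag{4.3}$$

*Step 2. (Every path is slow or expensive.)* Let $y:[0,\tau]\to\mathbb R^n$ be absolutely continuous, with $y(0)=x$ and $f(y(\tau))\le\varepsilon$. Put $\mathcal A=\int_0^\tau(\frac12|\dot y|^2+f(y))\,dt$. We claim that
$$\ell\le C\big(h+\sqrt{\tau\mathcal A}+h^{-\sigma}\mathcal A\big).\tag{4.4}$$

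For $w\in\mathbb R^n$, let $a(w)\in[0,\ell]$ be the arclength coordinate, measured from $x$, of a chosen nearest point of $\Gamma$. Then
$$|a(w)-a(w')|\le Ch^{-\sigma}\rho(w)^{1+\sigma}\qquad\text{if }|w-w'|\le\rho(w)/2.\tag{4.5}$$
Indeed, if $d(w)<1$, the two nearest points are at most $3\rho(w)$ apart, and Lemma 4.3(iii) applies. If $d(w)=1$, use $\ell\le Ch^{-\sigma}$.

Set $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|y-y(t_i)|=\rho(y(t_i))/2$. There are finitely many such times, since $\rho\ge h$. As $\rho$ is $1$-Lipschitz,
$$\int_{t_i}^{t_{i+1}}\rho(y)^\sigma|\dot y|\,dt\ge\big(\rho(y(t_i))/2\big)^{1+\sigma}.$$
At the last time $t_i$, we have $\rho(y(t_i))\le2\rho(y(\tau))\le4h$. By (4.5), the final incomplete piece changes $a$ by at most $Ch$. Also $a(y(\tau))\ge\ell-Ch$, by (4.2) and Lemma 4.3(iii).

Summing (4.5) over the pieces, and then using (4.2), gives
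$$\ell\le Ch+Ch^{-\sigma}\int_0^\tau\rho(y)^\sigma|\dot y|\le Ch+C\int_0^\tau|\dot y|+Ch^{-\sigma}\int_0^\tau\sqrt{f(y)}\,|\dot y|.$$
The last two integrals are at most $\sqrt{2\tau\mathcal A}$ and $\mathcal A$, respectively. This proves (4.4).

*Step 3. (Conclusion.)* Suppose that the path in Step 2 has
$$\mathcal A\le20\sqrt\varepsilon\,\ell.\tag{4.6}$$
Then $h^{-\sigma}\mathcal A\le20\theta\ell$. Fix $\theta$ small, and then $\varepsilon_0$ small, so that the first and third terms of (4.4) each contribute at most $\ell/3$. Now $\varepsilon\asymp h^s$, and (4.4) gives
$$\tau\ge\frac{c\,\ell^2}{\mathcal A}\ge\frac{c\,\ell}{\sqrt\varepsilon}\asymp\frac{h^\sigma\ell}{\varepsilon}\asymp\Theta_s(\varepsilon).$$

Let $y$ be optimal, and let $\tau$ be the first time at which $f(y)\le\varepsilon$. It is finite by Theorem 4.1. If $\lambda\tau>1$, then $\tau>1/\varepsilon\ge\Theta_s(\varepsilon)$. Otherwise $\mathcal A\le e\,u_\lambda(x)$, and (4.6) follows from (4.3).

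For the scheme, let $\tau$ be the first index with $f(x_\tau)\le\varepsilon$, and interpolate the iterates linearly with unit time steps. For $k<\tau$ we have $\lambda u_\lambda(x_k)\le\varepsilon/2\le f(x_k)/2$. By Proposition 2.1(iii), the $k$-th step contributes to $\mathcal A$ at most
$$5f(x_k)\le10\big(u_\lambda(x_k)-u_\lambda(x_{k+1})\big).$$
Hence $\mathcal A\le10u_\lambda(x)$, and (4.6) holds again. ∎

### 4.3. Joint dependence on time and discount

**Corollary 4.4.** *Let $s>0$, and let $\gamma>0$ be sufficiently small in terms of $n$ and $s$. For $0\le\lambda\le1$ and $T\ge3$,*
$$\sup\ \min_{0\le t\le T}\tilde f(y(t))\asymp\lambda+\mathcal R_s(T).$$
*The supremum is over $f\in\mathcal F_{s,\gamma}$ and the optimal trajectories starting in $\mathcal Q$. The constants depend only on $n,s,\gamma$.*

*Proof.* For the upper bound, put $\varepsilon=4\sqrt n\,\lambda+A\mathcal R_s(T)$, with $A\ge1$. If $\varepsilon>1$, use $\tilde f\le2$. Otherwise Theorem 4.1 and (4.1) bound the time spent above the level $\varepsilon$ by $CA^{-1/2}T$. This is less than $T$ for a large constant $A$.

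For the lower bound, put $\varepsilon=\mathcal R_s(T)/A$. By (4.1), a large constant $A$ ensures that $\varepsilon\le\varepsilon_0$ and $c\,\Theta_s(\varepsilon)>T$ in Theorem 4.2. This settles the case $\lambda\le\varepsilon/(4\sqrt n)$. In the remaining case, it suffices to produce a gap of order $\lambda$.

Fix a smooth $f_0\ge0$ with $\|f_0\|_{C^s}\le\frac12$, equal to a positive constant outside $\mathcal Q$, and with exactly two zeros $x,z$. Fix a smooth, compactly supported $\chi_0\ge0$ that equals $1$ on a closed ball $B$ centered at $x$ and vanishes at $z$. For small constants $c$ and $\gamma$, the function $f=f_0+c\lambda\chi_0$ belongs to $\mathcal F_{s,\gamma}$ and has minimum $0$.

Resting at $x$ shows that $u_\lambda(x)\le c$. On the other hand, $u_\lambda$ dominates the value function of $f_0$ with discount $1$, whose minimum over $\partial B$ is some $c_1>0$. Choose $c<c_1$. Since $u_\lambda$ is non-increasing along optimal trajectories, those starting at $x$ never leave $B$, where $f\ge c\lambda$. ∎

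**Remark 4.5.** Suppose that $f$ has bounded derivatives of all orders, including order zero, and that $\{\tilde f\le\gamma\}$ is bounded for some $\gamma>0$. After rescaling, Theorem 4.1 applies for every $s$. For $\lambda=0$, every optimal trajectory therefore satisfies $\min_{t\le T}\tilde f(y(t))=O(T^{-2+\eta})$ for each $\eta>0$.

## 5. Connections to classical first-order methods

### 5.1. Nesterov's rate

For a convex objective with $L$-Lipschitz gradient, Nesterov's method needs $O(R\sqrt{L/\varepsilon})$ steps from a point at distance $R$ from $\mathfrak M$. The scheme (2.2) satisfies a bound of the same form on two non-convex classes.

**Corollary 5.1.** *Let (A1) hold, and let $\varepsilon>0$ satisfy $\varepsilon\ge2\lambda u_\lambda(x)$. Let $B$ be a closed ball of radius $R$, and suppose one of the following:*

*(a) on $B$, the function $f$ is a polynomial of degree at most $d$;*

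*(b) every non-empty sublevel set of $f|_B$ is star-shaped.*

*Then an optimal trajectory from $x$ that stays in $B$ spends time at most $CR/\sqrt\varepsilon$ in $\{\tilde f>\varepsilon\}$. If $\nabla f$ is $L$-Lipschitz and the iterates (2.2) stay in $B$, at most $CR\sqrt{L/\varepsilon}$ of them lie in $\{\tilde f>\varepsilon\}$. Here $C=C(n,d)$ in case (a), and $C$ is an absolute constant in case (b).*

*Proof.* Each set $B\cap\{\tilde f\le\varepsilon'\}$ has at most $C$ components, and any two points of a component are joined within it by a curve of length at most $CR$. In case (a) this is Theorem A.1, and in case (b) two segments suffice. By (2.3), $S(\varepsilon')\le CR\sqrt{\varepsilon'}$ for $\Omega=B$. Now sum the estimates of Lemma 2.2 over the levels $2^j\varepsilon$, $j\ge0$. ∎

### 5.2. Gradient descent on the objective itself

Let $s\ge2$ and $\|g\|_{C^s}\le1$. Consider the ordinary method
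$$x_{k+1}=x_k-\nabla g(x_k),\qquad x_0\in\mathcal Q.$$
Let $k(\delta)$ be the first index at which $|\nabla g(x_k)|\le\delta$ or $x_k\notin\mathcal Q$.

**Theorem 5.2.** *Let $n\ge2$ and $s\ge2$. For all sufficiently small $\delta>0$,*
$$\sup_{g,\,x_0}k(\delta)\asymp\begin{cases}\delta^{-2},&s<n,\\\delta^{-2}(\log1/\delta)^{-n},&s=n,\\\delta^{-1-\frac{n-1}{s-1}},&s>n.\end{cases}$$

*Proof.* The right-hand side is comparable to $\delta^{-2}\omega_{s-1}(\delta^{1/(s-1)})$, and hence to $\Theta_{2s-2}(\delta^2)$.

*Step 1. (Upper bound.)* Consider a step with both endpoints in $\mathcal Q$ and $\delta'<|\nabla g(x_k)|\le2\delta'$. It decreases $g$ by at least $(\delta')^2/2$, and $|\nabla g|\le4\delta'$ along it. As in Lemma 2.2, the number of such steps is at most
$$2(\delta')^{-2}\,\big|g(\mathcal Q\cap\{|\nabla g|\le4\delta'\})\big|.$$
If $\delta'\le\frac14$, apply Theorem 3.1 with $v=g$, $\Phi=\nabla g$ and both exponents equal to $s-1$. It bounds this number by $C\Theta_{2s-2}((\delta')^2)$. Since $|g|\le1$, at most $C$ steps have $|\nabla g(x_k)|>\frac14$. Sum over $\delta'=2^j\delta$ using (4.1), and add one for a step leaving $\mathcal Q$.

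*Step 2. (A smooth valley.)* Take the arc of Lemma 4.3 with $\sigma=s-1$ and $N$ large. Within distance $h/10$ of each corner, round it by a scaled copy of a fixed smooth convex arc. Properties (ii) and (iii) persist, with other constants. Let $\ell$ now denote the length of the rounded arc.

Let $\pi(x)$ be the nearest point of the arc, $a(x)$ its arclength coordinate, and $d(x)=|x-\pi(x)|$. By property (i), each ball of radius $h/4$ meets the arc in a piece of a line or of a single rounded right angle. The tubular neighborhood theorem for these two models gives a constant $0<\kappa<1/10$ with the following property. Within distance $\kappa h$ of
$$\mathcal T=\{d\le\kappa h,\ h\le a\le\ell-h\}\subset\mathcal Q,$$
the functions $a$ and $d^2$ are smooth, and for $j\ge1$,
$$\tfrac12\le|\nabla a|\le2,\quad\nabla a\perp x-\pi(x),\quad\|D^ja\|\le C_jh^{1-j},\quad\|D^j(d^2)\|\le C_jh^{2-j}.$$

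Put $g_0=h^{s-2}(d^2-\kappa ha)$. Then $|g_0|\le C$ by (ii), and $\|D^jg_0\|\le C_jh^{s-j}$ for $j\ge1$. We check the hypothesis of Theorem A.3(ii) for $x,x'\in\mathcal T$.

- If $|x-x'|\le\kappa h$, it follows from Taylor's formula and the bound on $D^{q+1}g_0$.
- If $|x-x'|>\kappa h$, property (iii) gives $|g_0(x)-g_0(x')|\le C|x-x'|^s$. Every other term of the remainder of order $j$ is at most $Ch^{s-i}|x-x'|^{i-j}\le C|x-x'|^{s-j}$, with $\max\{j,1\}\le i\le q$.

Hence, for a constant $c_0\le\frac14$, there is a function $g$ with $\|g\|_{C^s}\le1$ that agrees with $c_0g_0$ on $\mathcal T$, together with its gradient.

*Step 3. (Lower bound.)* Put $\mu=2c_0h^{s-2}\le\frac12$. From $x\in\mathcal T$, the next iterate is
$$x^+=x-\mu\big(x-\pi(x)\big)+\tfrac12\mu\kappa h\,\nabla a(x).$$
Thus $d(x^+)\le|x^+-\pi(x)|\le(1-\mu)\kappa h+\mu\kappa h=\kappa h$. Moreover $|x^+-x|\le2\mu\kappa h\le\kappa h$, so $|a(x^+)-a(x)|\le Ch^{s-1}$.

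Starting from the midpoint of the arc, the iterates therefore remain in $\mathcal T$ for at least $c\,\ell h^{1-s}$ steps. On $\mathcal T$, orthogonality gives $|\nabla g|\ge c_0\kappa h^{s-1}/2$. Choose the largest $N$ for which this number exceeds $\delta$. Then $\delta\asymp h^{s-1}$, and
$$k(\delta)\ge c\,\ell h^{1-s}\asymp\delta^{-2}\omega_{s-1}(h).\qquad∎$$

**Remark 5.3.** On the part of the arc inside $\mathcal T$, we have $|\nabla g|=c_0\kappa h^{s-1}$, while $g$ sweeps an interval of length comparable to $h^{s-1}\ell\asymp\omega_{s-1}(h)$. For $s=n$, this proves that Corollary 3.2 is sharp.

## 6. Conclusions

We have found the worst-case rate of the optimal stabilization method on every Hölder class in dimension $n\ge2$. Below the regularity $2n-2$, the elementary occupation bound is optimal. At that regularity it improves by exactly $n$ powers of a logarithm. Above it, the exponent increases towards Nesterov's. A discount $\lambda\le1$ adds an error of exact order $\lambda$. In all three regimes, the rate is set by how long a valley can be before crossing its walls becomes cheaper than following it.

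### Limitations and future directions

Our lower bounds hold over a class, and we have not determined the slowest asymptotic behavior of a single trajectory of a fixed objective. We have also not tracked how the constants depend on the dimension. Finally, the scheme (2.2) uses the exact value function. Since Theorem 3.1 needs only a subsolution, it is natural to seek a discrete version for semi-Lagrangian approximations, with rates independent of the mesh.

## Appendix A. Elements from real algebraic geometry and extension theory

**Theorem A.1** (Yomdin [20]; see [21, Chapter 4]). *Let $P$ be a real polynomial of degree at most $d$ on $\mathbb R^n$, and let $B$ be a closed ball of radius $R$. The set $B\cap\{P\le0\}$ has at most $C(n,d)$ connected components. Any two points of a component are joined within it by a curve of length at most $C(n,d)R$.*

**Theorem A.2** (Brudnyi–Ganzburg [4]). *Let $P$ be a real polynomial of degree at most $q$, let $K\subset\mathbb R^n$ be a convex body, and let $Z\subset K$ have positive measure. Then*
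$$\sup_K|P|\le\big(4n|K|/|Z|\big)^q\sup_Z|P|.$$

**Theorem A.3** (see [17, Chapter VI, §2]). *Let $F\subset\mathbb R^n$ be closed and non-empty. The constants below do not depend on $F$.*

*(i) There is a function $\varrho$, smooth off $F$, with $\varrho\asymp\operatorname{dist}(\cdot,F)$ and $\|D^j\varrho\|\le C_j\operatorname{dist}(\cdot,F)^{1-j}$.*

*(ii) Let $s=q+\beta$, and let $g_0$ be smooth near $F$, with Taylor polynomials $T_x$ of order $q$. Suppose that, for $x,x'\in F$ and $0\le j\le q$,*
$$\|D^jg_0(x)\|\le A,\qquad\|D^j(g_0-T_x)(x')\|\le A|x-x'|^{s-j}.$$
*Then some $g$ with $\|g\|_{C^s}\le CA$ agrees with $g_0$ on $F$, together with its derivatives up to order $q$.*

## Appendix B. Proof of Proposition 2.1

Moving to $\mathfrak M$ along a segment and resting there has finite cost. Optimal trajectories exist by the direct method: a minimizing sequence is bounded in $H^1(0,T)$ for each $T$, and the non-negative cost is weakly lower semicontinuous. It follows that $u_\lambda$ vanishes exactly on $\mathfrak M$. For $\lambda>0$, the constant path gives $\lambda u_\lambda\le\tilde f$.

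The dynamic programming principle (see [1, Chapter III]) follows by splitting and concatenating paths, also when $\lambda=0$. It states that
$$u_\lambda(x)\le\int_0^t\big(\tfrac12|\dot y|^2+\tilde f(y)\big)e^{-\lambda t'}dt'+e^{-\lambda t}u_\lambda(y(t))\tag{B.1}$$
for every path from $x$, with equality for optimal ones. Unit-speed segments in (B.1) show that $u_\lambda$ is Lipschitz. Differentiating the equality gives (ii).

Suppose that $p=Du_\lambda(x)$ exists. The path $x-tp$ in (B.1) yields $\lambda u_\lambda(x)+\frac12|p|^2\le\tilde f(x)$. For the reverse inequality, take an optimal trajectory and put $\xi=y(t)-x$. As $t\downarrow0$,
$$e^{\lambda t}u_\lambda(x)\ge\frac{|\xi|^2}{2t}+t\tilde f(x)+u_\lambda(x)-\big(|p|+o(1)\big)|\xi|+o(t).$$
Minimizing over $|\xi|$ shows that the right-hand side is at least $u_\lambda(x)+t(\tilde f(x)-\frac12|p|^2)+o(t)$. This proves (i).

For (iii), compare an optimal trajectory $y$ from $x$ with the paths $y(t)\pm e^{-\sqrt Lt}\xi$. This gives
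$$u_\lambda(x+\xi)+u_\lambda(x-\xi)-2u_\lambda(x)\le\int_0^\infty2L|\xi|^2e^{-2\sqrt Lt}dt=\sqrt L\,|\xi|^2.$$
So $u_\lambda-\frac{\sqrt L}{2}|\cdot|^2$ is concave, and every $p\in D^*u_\lambda(x)$ satisfies
$$u_\lambda(x+\xi)\le u_\lambda(x)+p\cdot\xi+\tfrac{\sqrt L}{2}|\xi|^2.$$
By (i) and continuity, $\frac12|p|^2=\tilde f(x)-\lambda u_\lambda(x)$. Taking $\xi=-p/\sqrt L$ proves the descent inequality.

Finally, $|\nabla f|^2\le2L\tilde f$, since $\tilde f\ge0$ and $\nabla f$ is $L$-Lipschitz. The step has length at most $(2\tilde f(x)/L)^{1/2}$. For any $\xi$ of at most this length,
$$\tilde f(x+\xi)\le\tilde f(x)+|\nabla f(x)||\xi|+\tfrac L2|\xi|^2\le4\tilde f(x).\qquad∎$$

## Appendix C. Proof of Lemma 4.3

*Step 1. (Peano's ordering.)* A *block of level $j$* in $\{0,\dots,3^N-1\}^n$ is a product of integer intervals of the form $[i3^j,(i+1)3^j-1]$. Peano's ordering lists all the points so that consecutive points are lattice neighbors and the points of each block are consecutive.

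We recall its construction. For $N=1$, traverse $\{0,1,2\}^n$ back and forth from $(0,\dots,0)$ to $(2,\dots,2)$. A step in coordinate $i$ is then positive exactly when the other coordinates have even sum. To pass from $N$ to $N+1$, visit the $3^n$ blocks of level $N$ in this order. In the block with index $\alpha$, use the previous ordering, reflected in each coordinate $i$ for which $\sum_{l\ne i}\alpha_l$ is odd. Each block is traversed between opposite corners, and the parity rule makes its exit adjacent to the next entrance.

*Step 2. (Stretching the grid.)* Put $b=3^{n/(1+\sigma)}$, so that $1<b<3^n$. Let $\nu(i)$ be the exponent of $3$ in $i$, and define
$$\psi(0)=\tfrac13,\qquad\psi(i)-\psi(i-1)=h\,b^{\nu(i)}\quad(1\le i<3^N).$$
Choose $h=h_N$ so that $\psi(3^N-1)=\frac23$. Then
$$\frac1h=6\sum_{j=0}^{N-1}3^{N-1-j}b^j\asymp\begin{cases}b^N,&\sigma<n-1,\\N3^N,&\sigma=n-1,\\3^N,&\sigma>n-1.\end{cases}\tag{C.1}$$
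In particular, $h_N\downarrow0$ and $h_{N+1}\asymp h_N$.

Apply $\psi$ to each coordinate, and join the resulting grid points in Peano's order. This defines $\Gamma$. Call the convex hull of the image of a block a *box*. We use two facts.

- Grid points in different boxes of level $j$ are at distance at least $hb^j$.
- Edges and boxes are products of intervals with endpoints in the range of $\psi$. The distance between any two of them is therefore attained at a pair of grid points.

With $j=0$, these facts show that $\Gamma$ is simple and satisfies (i).

*Step 3. (Length.)* An edge of length $hb^i$ joins two consecutive boxes of level $i$. A box of level $j$ contains fewer than $3^{n(j-i)}$ such edges. The length of $\Gamma$ inside that box is thus at most
$$h\sum_{i<j}3^{n(j-i)}b^i\le Ch3^{nj}=Ch^{-\sigma}(hb^j)^{1+\sigma}.\tag{C.2}$$
Since $\Gamma$ has $3^{nN}-1$ edges, we get $\ell\asymp h3^{nN}$. Together with (C.1), this gives (ii).

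*Step 4. (Separation.)* Let $w,w'\in\Gamma$ and $t=|w-w'|$. Let $j\ge0$ be the least integer with $hb^j>t$, so that $hb^j\le h+bt$. If $j\ge N$, property (iii) follows from (C.2) at level $N$. Assume that $j<N$.

The arc consists of its pieces inside the boxes of level $j$ and of the edges joining consecutive boxes. By the two facts in Step 2, the points $w,w'$ lie in the union of one box, its incoming edge and its outgoing edge. If both lie on the same one of these edges, the subarc has length $t$.

Otherwise, note that the preceding and following boxes are distinct. The two edges therefore leave the box in different directions among $\pm e_1,\dots,\pm e_n$. If $w$ lies on one of them, the hyperplane through the corresponding face of the box separates $w$ from $w'$. The part of the subarc on that edge then has length at most $t$. The same holds for $w'$.

By (C.2), the whole subarc has length at most
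$$2t+Ch^{-\sigma}(h+bt)^{1+\sigma}\le Ch^{-\sigma}(h+t)^{1+\sigma}.\qquad∎$$
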